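# On Dual Separability under a Spectral Condition, and Its Consequences for Generative Vs Discriminative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exponential families obtained by adding a dense quadratic interaction to a separable base measure. We assume that the interaction satisfies a spectral high-temperature condition and that the covariance is non-degenerate. The generative loss need not be separable with dimension-free constants. We prove that a form of separability, with an $\ell_q$ norm for some $q>2$, nevertheless holds globally in the mean parametrization. This has three consequences. First, for bounded features, a standardized linear statistic is asymptotically Gaussian if and only if its largest covariance with a single feature vanishes, and the spectral threshold for this criterion is sharp. Second, for two classes that differ by a linear tilt of bounded norm, population Gaussian discriminant analysis is nearly Bayes optimal whenever each feature is individually weak. Third, for pairwise models with common but unknown node distributions and bounded means, the edge changes in a bounded $s$-sparse difference can be estimated to accuracy $\epsilon$ from $\mathrm{poly}(s/\epsilon)\log p$ samples. Neither model needs to be sparse, and the two need not overlap.

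## 1 Introduction

Consider two classes whose covariates $X\in\mathbb R^p$ follow members $P_{\theta_0},P_{\theta_1}$ of an exponential family. The Bayes classifier is governed by the differential parameter $\theta_1-\theta_0$. A generative method fits the two classes and subtracts, while a discriminative method fits the difference by logistic regression. Ng and Jordan [1] compared the two when the features are independent within each class. Prasad, Niculescu-Mizil and Ravikumar [2] proposed that what matters is a softer property than independence, which they called *separability*: the nonlinear part of the gradient of the loss should be controlled by the largest coordinate of the displacement.

This raises the question of whether anything like separability survives when every feature interacts with every other. In the natural parameters it does not, since many tiny coordinates can add up to a large effect on a single feature. We show that this is the only obstruction. Under a spectral condition, a direction that has little effect on the *mean* of each feature is a direction in which the loss is nearly quadratic. The error grows only linearly as one moves away from the base point. We call this property *dual separability*.

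We then use it to revisit the comparison. It gives an exact criterion for a linear statistic to be Gaussian, extending the Lindeberg–Feller theorem for bounded summands to coupled features. It shows that the misspecification of a Gaussian generative classifier is nearly harmless when the features are individually weak. Finally, it lets us carry an inconsistent fit of one class over to the other, even when their samples do not overlap. This yields a differential estimator for pairwise models with sample complexity $\mathrm{poly}(s/\epsilon)\log p$. In the same setting, fitting one class can take polynomially many samples in $p$, and relying on the logistic model alone can take exponentially many in $s$.

## 2 Background and Setup

Let $\nu$ be a base measure on $\mathbb R^p$ such that $\Psi(z)=\log\int e^{z\cdot x}\nu(dx)$ is finite everywhere. For $\theta=(h,J)$ with $J$ symmetric, let
$$P_\theta(dx)=\exp\left(h\cdot x+\tfrac12x^\top Jx-A(h,J)\right)\nu(dx).\tag{1}$$
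Write $m$ and $\Sigma$ for its mean and covariance. We use the following assumptions.

- (A1) **Separable Base.** For all $z$ and $\Delta$, we have $\nabla^2\Psi(z)\preceq I$, $\|\nabla^2\Psi(z)\Delta\|_\infty\le L\|\Delta\|_\infty$, and $\|\nabla^3\Psi(z)[\Delta,\Delta]\|_\infty\le L\|\Delta\|_\infty^2$.
- (A2) **Spectral Condition.** $0\preceq J\preceq\rho I$ for some $\rho\in(0,1)$.
- (A3) **Non-degeneracy.** $\Sigma\succeq bI$ for some $b>0$.

The last part of A1 says exactly that $\Psi$ is $(2,2/L,\infty)$ separable around every point, in the sense of [2]. There is no restriction on the sparsity or the row sums of $J$.

We call the model *pairwise* if $\nu$ is a product of measures on $\mathbb R^d$, one for each of $p/d$ nodes. In this case the first part of A1 makes every tilt of every factor subgaussian, so the rest of A1 holds with $L=L(d)$. Also, A3 follows from a lower bound on the covariance of each node (Lemma 1(a)). Two running examples are the following.

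**Spins on Spheres.** If each node lies on the unit sphere, as in Ising, Potts and XY models, then A1 holds. Adding a multiple of $I$ to $J$ leaves the model unchanged, so A2 amounts to $\lambda_{\max}(J)-\lambda_{\min}(J)\le\rho$. This is the high-temperature condition of [3, 4].

**Log-concave MRFs.** Take a density proportional to $\exp(h\cdot x-\frac12x^\top\Theta x-\sum_j\varphi_j(x_j))$, where the $\varphi_j$ are convex and $\Theta\succ0$ has any fixed condition number. After rescaling, $(1-\rho)I\preceq\Theta\preceq I$. Put $J=I-\Theta$, and take node densities $e^{-x^2/2-\varphi_j(x)}$. Then A2 holds, and A1 follows from the Brascamp–Lieb inequality. Gaussian and truncated Gaussian MRFs are included.

**Generative and Discriminative Losses.** As a function of $h$, the generative loss is $A(h,J)$ minus a linear term, and its Hessian is $\Sigma$. With equal class priors, the discriminative model is logistic in the features $x$ and $xx^\top/2$, with parameter $\theta_1-\theta_0$.

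**Notation.** Constants $c,C>0$ and exponents $\gamma\in(0,1)$ depend only on $\rho,b,L,d$ and on any indicated subscripts. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms. With $m$ the mean of $P_\theta$, we measure a change of parameter by
$$\operatorname{dist}(\theta,\theta')=\|h'-h+(J'-J)m\|_2+\|J'-J\|_1.$$
If $\theta'-\theta$ has at most $s$ nonzero entries, each of size at most one, then $\operatorname{dist}(\theta,\theta')\le(1+\|m\|_\infty)s$.

**Outline.** Section 3 states the separability theorem. Section 4 applies it to linear statistics and classification, and Section 5 to differential estimation. Full proofs are in the appendices.

## 3 Dual Separability

For a loss $\mathcal L$, let $R(\Delta)=\nabla\mathcal L(h+\Delta)-\nabla\mathcal L(h)-\nabla^2\mathcal L(h)\Delta$. Separability in [2] bounds $\|R(\Delta)\|_\infty$ by a power of $\|\Delta\|_\infty$.

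No such bound is dimension-free under A1–A3. Consider an Ising star with a hub $x_0$ joined to $N$ leaves by couplings $1/(4\sqrt N)$, and let $\Delta$ put a field $N^{-1/2}$ on each leaf. Then $\|\Delta\|_\infty\to0$, while the hub coordinate of $R(\Delta)$ tends to $\tanh(1/4)-1/4$. In this example $\Delta$ visibly moves the mean of the hub. This suggests measuring a direction by its image under the Hessian.

**Definition 1.** *A loss $\mathcal L$ is $(q,C)$ dually separable around $h$ if, for all $\Delta$ and $u$,*
$$\left\|\left(\nabla^2\mathcal L(h+\Delta)-\nabla^2\mathcal L(h)\right)u\right\|_2\le C\,\|\Delta\|_2\,\|\nabla^2\mathcal L(h)u\|_q .$$

In particular $\|R(\Delta)\|_2\le C\|\Delta\|_2\|\nabla^2\mathcal L(h)\Delta\|_q$. A well-conditioned loss with Lipschitz Hessian has $q=2$. If it also splits over coordinates, it has $q=\infty$. Any $q>2$ is useful, because
$$\|v\|_q\le\|v\|_\infty^{1-2/q}\|v\|_2^{2/q}.\tag{2}$$

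**Theorem 1.** *There exist $q>2$ and $C$, independent of $p$, with the following property. Let $P_\theta$ satisfy A1–A3, and let $\theta'$ satisfy A2. Suppose that either $J'=J$ or the model is pairwise. Then the covariance $\Sigma'$ of $P_{\theta'}$ satisfies*
$$\|(\Sigma'-\Sigma)u\|_2\le C\operatorname{dist}(\theta,\theta')\,\|\Sigma u\|_q\qquad\text{for all }u.\tag{3}$$
*In particular, the generative loss is $(q,C)$ dually separable. For pairwise models, any finite $q>2$ is allowed once $\rho\le\rho_0(q,b,d)$.*

*Proof.* (Proof Sketch). An auxiliary Gaussian variable turns $P_\theta$ into a strongly log-concave mixture of tilts of $\nu$. Covariances with $u\cdot x$ are then represented by a vector field, which is the sum of a Neumann series. The terms of the series decay geometrically in $L^2$. They grow at most geometrically in a norm built from the Schatten norm of their Jacobians, and this is where separability of the base is used. Interpolation gives convergence for some $q>2$. This bounds the third cumulants, which we integrate along a path from $\theta$ to $\theta'$. See Appendix A. $\square$

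**Discussion.** The right side of (3) is linear in the distance. A change of measure would instead incur a factor exponential in it. The bound therefore stays informative for nearly singular pairs of models, which Section 5 relies on.

The mixture representation is that of Bauerschmidt and Bodineau [3], and the vector field is that of Helffer and Sjöstrand [5]. Gaining integrability by interpolation is Meyers' idea [6], and centered Neumann series are a familiar tool in homogenization [7]. In physics, the expectation that mean parameters simplify a dense model goes back at least to Plefka [8]. Our setting has no spatial structure, and the Schatten-norm estimate takes the place of kernel decay.

## 4 Linear Statistics and Generative Classification

### 4.1 A Lindeberg–Feller Theorem

The score of a linear classifier is a linear statistic, so its errors depend on the law of that statistic. Dual separability determines when this law is Gaussian.

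**Theorem 2.** *Consider a sequence of models satisfying A1–A3 with fixed constants, and statistics $W=u\cdot(x-m)$ of variance one. Let $v=\Sigma u$, so that $v_j=\operatorname{Cov}(W,x_j)$.*

*(a) If $\|v\|_\infty\to0$, then $W\Rightarrow\mathcal N(0,1)$.*

*(b) If the coordinates of $x$ are uniformly bounded, the converse holds.*

*(c) For pairwise models, the 1-Wasserstein distance from $W$ to $\mathcal N(0,1)$ is at most $C\|v\|_\infty^{1-2/q}$.*

For coupled features, the classical condition $\|u\|_\infty\to0$ is neither sufficient nor necessary. In the star, the normalized sum $Y$ of the leaves converges to $Z+x_0/4$, with $Z$ an independent Gaussian. So $Y$ has small coefficients and a non-Gaussian limit, while $Y-x_0/4$ has a large coefficient and a Gaussian limit.

The restriction $\rho<1$ is sharp. The critical Curie–Weiss model $J=\mathbf 1\mathbf 1^\top/p$ has $\rho=1$ and satisfies A1 and A3. Its standardized magnetization has $\|v\|_\infty\asymp p^{-1/4}$ and a non-Gaussian limit [9].

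### 4.2 Gaussian Discriminant Analysis

Let the two classes have equal priors, means $m_0,m_1$ and covariances $\Sigma_0,\Sigma_1$. The population Gaussian discriminant rule takes the sign of
$$f_{\rm LDA}(x)=\delta_{\rm LDA}\cdot\left(x-\tfrac{m_0+m_1}2\right),\qquad\delta_{\rm LDA}=\left(\tfrac{\Sigma_0+\Sigma_1}2\right)^{-1}(m_1-m_0).$$

**Corollary 3.** *Let $P_{(h,J)}$ satisfy A1–A3, and let the other class be $P_{(h+\delta,J)}$ with $\|\delta\|_2\le r$. Then*
$$\|\delta_{\rm LDA}-\delta\|_2\le C_r\|\delta\|_2\,\|m_1-m_0\|_\infty^{1-2/q},$$
*and the excess classification error of $f_{\rm LDA}$ is at most $C_r\|m_1-m_0\|_\infty^{1-2/q}$.*

The usual argument for logistic regression is that a misspecified generative model has a higher asymptotic error. Here that gap vanishes with the largest marginal signal. This holds for discrete features and dense interactions, and even when $\delta$ has large coordinates.

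**Related Work.** The closest result to Theorem 2 is by Fang, Xie and Zhao [10]. They give a normal approximation bound for binary vectors satisfying a Poincaré inequality. They then control its error separately for finite-range models, Dobrushin ferromagnets, and the Sherrington–Kirkpatrick model at sufficiently high temperature. Theorem 2 treats every interaction satisfying A2, and its criterion is necessary as well as sufficient.

Lee, Deb and Mukherjee [11] treat mean-field quadratic interactions, and ask for results under an operator-norm condition. Their assumptions and ours are not nested, and they obtain an explicit centering that we do not. For lattice models see [12, 13]. Part (c) follows the strategy of second-order Poincaré inequalities [14].

## 5 Differential Parameter Estimation

We now take two pairwise models with the same *unknown* base measure, and estimate the off-diagonal blocks of $J_1-J_0$ from $n$ samples per class.

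### 5.1 Limits of the Two Standard Approaches

Consistent estimation of each class is not available in high dimensions. Even for Gaussians with bounded spectrum, a single entry of a dense precision matrix cannot be estimated consistently when $n\le p^{1/3}$ [15]. The discriminative approach has a different problem, which is that the two samples may not overlap.

**Proposition 4.** *Let $p\ge s+2$. There are product measures $P_0,P_1$ on $\{\pm1\}^p$ whose fields differ by one in $s$ coordinates, and measures $Q_0,Q_1$ with $e^{-2}\le dQ_k/dP_k\le e^2$, such that*
$$dQ_1/dQ_0\propto e^{x_1x_2}\,dP_1/dP_0 .$$
*If $n\le e^{s/10}/12$, no test distinguishes the two pairs with both error probabilities below $1/3$.*

Both pairs obey a sparse logistic model, and their coefficients of $x_1x_2$ differ by one. So any entrywise guarantee that uses only the logistic model requires exponentially many samples.

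### 5.2 A Two-Stage Generative Estimator

Fix a node $i$ and write $x=(x_i,y)$, with $x_i\in\mathbb R^d$. Let $\vartheta_k^*=(J_k)_{-i,i}$, so that the target is $\delta_i^*=\vartheta_1^*-\vartheta_0^*$. Split each sample into disjoint pairs $(x,x')$, and set
$$\tau=\tfrac12(x_i-x_i'),\qquad\zeta=(y-y')\tau^\top\,\mathbf 1\{\|\tau\|_2\le r_0\},$$
where $r_0$ is a sufficiently large constant. Given $\lambda\in(0,1]$, let $\ell(t)=e^{-t}$ for $t\ge\frac12\log\lambda$, continued to the left by its tangent line. Let $\widehat{\mathcal L}_k(\vartheta)$ be the average of $\ell(\langle\vartheta,\zeta\rangle)$ over the pairs in class $k$. Compute
$$\widehat\vartheta\in\arg\min_\vartheta\ \widehat{\mathcal L}_0(\vartheta)+\lambda\|\vartheta\|_1,\qquad\widehat\delta_i\in\arg\min_{\|\delta\|_1\le s}\widehat{\mathcal L}_1(\widehat\vartheta+\delta).$$
Both programs are convex, and inverse-polynomial optimization accuracy suffices.

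**Theorem 5.** *Let $P_{\theta_0},P_{\theta_1}$ be pairwise models with a common base measure, both satisfying A1–A3. Suppose $\operatorname{dist}(\theta_0,\theta_1)\le s$, where $s\ge1$. If $\lambda\le1/s$ and $n\ge C\lambda^{-5}\log(p/\eta)$, then with probability at least $1-\eta$,*
$$\max_i\|\widehat\delta_i-\delta_i^*\|_F\le C\left(\sqrt{s\lambda}+s\lambda^\gamma\right).$$
*Hence accuracy $\epsilon\in(0,1)$ is attained with $n=C(s/\epsilon)^{5\max\{2,1/\gamma\}}\log(p/\eta)$.*

The first stage is in general inconsistent for $\vartheta_0^*$. Its error, however, is nearly uncorrelated with every feature of class 0. By Theorem 1 it is nearly uncorrelated with every feature of class 1 as well, so it barely affects the second stage.

**Related Work.** For Gaussians, direct estimators use the identity $\Sigma_1(\Sigma_1^{-1}-\Sigma_0^{-1})\Sigma_0=\Sigma_0-\Sigma_1$, and attain better rates than ours [16, 17]. Theorem 1 can be read as a substitute for this identity outside the Gaussian family.

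For other families, the $\mathrm{poly}(s)\log p$ guarantees in [2, 18, 19, 20] depend on the curvature of a logistic or density-ratio loss. By Proposition 4, that dependence must hide an exponential factor in general. Gangrade, Nazer and Saligrama [21] pointed out that these constants depend on the models, and asked which assumptions make sparsity of the change useful. Theorem 5 gives one answer. We do not claim that its exponent is optimal.

The estimator combines the interaction screening loss [22], the pairing device that removes unknown node distributions [23], and the offset step of transfer learning [24, 25].

## A Proof of Theorem 1

We may assume $J\succ0$. Otherwise replace $J$ by $(1-\varepsilon)J+\varepsilon\rho I$ and let $\varepsilon\to0$. All conclusions about the law of $x$ pass to the limit.

Put $K=J^{-1}$ and $z=h+Jx+J^{1/2}g$, with $g$ an independent standard Gaussian vector. The joint law of $(x,z)$ is proportional to $\exp(z\cdot x-\frac12(z-h)^\top K(z-h))\,\nu(dx)\,dz$. So given $z$, the vector $x$ is the tilt of $\nu$ by $z$, with covariance $D=\nabla^2\Psi(z)$. The marginal density of $z$ is proportional to $e^{-V}$, where
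$$V(z)=\tfrac12(z-h)^\top K(z-h)-\Psi(z),\qquad\nabla^2V=K-D\succeq\alpha I,\qquad\alpha=\tfrac{1-\rho}\rho.$$
The Bakry–Émery criterion and the moment bound of [26] give, for $r\ge2$,
$$\|f(z)-\mathbb Ef(z)\|_{L^r}\le\sqrt{r/\alpha}\ \big\|\,\|\nabla f\|_2\big\|_{L^r}.\tag{4}$$
For $r=2$, the Poincaré inequality $\operatorname{Var}f\le\alpha^{-1}\mathbb E\|\nabla f\|_2^2$ holds.

**Lemma 1.** *Assume A1 and A2.*

*(a) $\mathbb ED\preceq\Sigma\preceq\mathbb ED/(1-\rho)$. Consequently $h\mapsto m$ is $C$-Lipschitz, and $\log\mathbb Ee^{a\cdot(x-m)}\le C\|a\|_2^2$.*

*(b) If $J'=J$ and $\|h'-h\|_2\le r$, then $a^\top\Sigma'a\ge c_r(a^\top\Sigma a)^2$ for unit vectors $a$.*

*(c) In a pairwise model satisfying A3, $\mathbb E\operatorname{Cov}(x_{-i}\mid x_i)\succeq(1-\rho)bI$ for each node $i$.*

*Proof.* (a) We have $\operatorname{Var}(a\cdot x)=\mathbb E\,a^\top Da+\operatorname{Var}(a\cdot\nabla\Psi(z))$. The last term is at most $\alpha^{-1}\mathbb E\|Da\|_2^2\le\alpha^{-1}\mathbb E\,a^\top Da$. Thus $\nabla_h^2A\preceq I/(1-\rho)$ for every $h$, which gives both consequences.

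(b) Let $f=a\cdot(x-m')$. Hölder's inequality under $P'$ gives $a^\top\Sigma a\le\mathbb E_Pf^2\le\|f\|_{L^2}\|f\|_{L^4}\|dP/dP'\|_{L^4}$. The last two factors are at most $C_r$ by (a).

(c) Condition further on $z$, given which the nodes are independent, and use $\mathbb ED\succeq(1-\rho)\Sigma$. $\square$

The next lemma is the main step. It does not use A3.

**Lemma 2.** *Assume A1 and A2. There is $q_0=q_0(\rho,L)>2$ with the following property. For each $u$, put $w=(I+J\Sigma)u$. There is a vector field $\xi(z)$ such that, for all $f$ of polynomial growth,*
$$\operatorname{Cov}(u\cdot x,f(x))=\mathbb E[Xf(x)],\qquad X=\xi(z)\cdot(x-\mathbb E[x\mid z]),\tag{5}$$
*and, for all $q\in[2,q_0]$ and all $a$,*
$$(\mathbb E\|\xi\|_q^q)^{1/q}\le C\|w\|_q,\qquad\operatorname{Var}(a\cdot D\xi)^{1/2}\le C\|a\|_2\|w\|_q.\tag{6}$$

*Proof.* **Step 1: the vector field.** Let $dZ_t=-\nabla V(Z_t)dt+\sqrt2\,dB_t$, with semigroup $\mathsf P_t$. Let $\Phi(t,t')$ be the Jacobian of this flow from time $t'$ to time $t$. Strong convexity gives $\|\Phi(t,t')\|_{\rm op}\le e^{-\alpha(t-t')}$. Define the bounded field
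$$\xi(z)=\int_0^\infty\mathbb E_z[\Phi(t,0)^\top Ku]\,dt=\int_0^\infty\nabla\mathsf P_t(z\cdot Ku)\,dt.$$
Let $\bar f(z)=\mathbb E[f(x)\mid z]$, a function that does not depend on $h$. Differentiating $\mathbb Ef=\mathbb E\bar f$ in $h$ along $u$ gives $\operatorname{Cov}(u\cdot x,f)=\operatorname{Cov}(z\cdot Ku,\bar f)$. By the semigroup formula for covariances, this equals $\mathbb E[\xi\cdot\nabla\bar f]$. Since $\nabla\bar f=\operatorname{Cov}(x,f\mid z)$, we obtain (5). Taking $f$ linear gives
$$\mathbb E[D\xi]=\Sigma u.\tag{7}$$

**Step 2: a Neumann series.** Differentiating $e^{-t'K}\Phi(t,t')^\top$ in $t'$ and integrating gives
$$\Phi(t,0)^\top=e^{-tK}+\int_0^te^{-t'K}D(Z_{t'})\Phi(t,t')^\top dt'.$$
Apply this to $Ku$, take expectations, and integrate in $t$. The Markov property yields
$$\xi=u+\mathcal G(D\xi),\qquad\mathcal G\psi=\int_0^\infty e^{-tK}\mathsf P_t\psi\,dt.$$
On constant fields $\mathcal G$ acts as $J$. So by (7),
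$$\xi=w+T\xi,\qquad T\psi=\mathcal G(D\psi-\mathbb E[D\psi]).$$
Write $|\psi|_r=(\mathbb E\|\psi\|_r^r)^{1/r}$. Since $K\succeq I/\rho$ and $0\preceq D\preceq I$, we have $|T\psi|_2\le\rho|\psi|_2$. Therefore $\xi=\sum_{k\ge0}T^kw$ in $L^2$.

**Step 3: separability gives a Schatten bound.** Let $\|\cdot\|_{S_r}$ be the $\ell_r$ norm of the singular values. We claim that, for all $z$, $\chi$ and $r\ge1$,
$$\|\nabla^3\Psi(z)[\chi]\|_{S_r}\le CL\|\chi\|_r.\tag{8}$$
Polarizing A1 gives $\|\nabla^3\Psi[\chi,\chi']\|_\infty\le2L\|\chi\|_\infty\|\chi'\|_\infty$. The symmetric matrix $\nabla^3\Psi[\chi]$ thus has absolute row sums at most $2L\|\chi\|_\infty$. This proves (8) for $r=\infty$.

By symmetry of the tensor, each slice $H=\nabla^3\Psi[e_j]$ satisfies $\|H\sigma\|_1\le2L$ for all sign vectors $\sigma$. Its trace norm is at most the sum of the Euclidean norms of its rows. By Khintchine's inequality, this sum is at most $\sqrt2\,\mathbb E_\sigma\|H\sigma\|_1$. This proves (8) for $r=1$. Complex interpolation between Schatten classes gives all other $r$.

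**Step 4: geometric growth.** Fix $r>2$. For bounded $C^1$ fields with bounded Jacobian, a class preserved by $T$, put $[\psi]_r=(\mathbb E\|\nabla\psi\|_{S_r}^r)^{1/r}$. We have three estimates:
$$[D\psi]_r\le[\psi]_r+CL|\psi|_r,\qquad[\mathcal G\psi]_r\le\rho[\psi]_r,\qquad|\psi-\mathbb E\psi|_r\le\sqrt{r/\alpha}\,[\psi]_r.$$

- The first follows from $\nabla(D\psi)=D\nabla\psi+\nabla^3\Psi[\psi]$ and (8).
- The second follows from $\nabla\mathsf P_t\psi=\mathbb E_z[\nabla\psi(Z_t)\Phi(t,0)]$, together with $\|\Phi\|_{\rm op}\le1$ and stationarity.
- For the third, apply (4) to each coordinate. Then use $\sum_j\|\nabla\psi_j\|_2^r\le\|\nabla\psi\|_{S_r}^r$, which holds because the eigenvalues of $\nabla\psi\nabla\psi^\top$ majorize its diagonal.

The field $T\psi$ is centered. Hence $T$ increases the norm $|\cdot|_r+[\cdot]_r$ by at most a factor
$$M=\rho(1+CL)(1+\sqrt{r/\alpha}),$$
where the constant $C$ is absolute.

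**Step 5: interpolation.** For a unit vector $a$, consider the linear maps
$$w\mapsto T^kw,\qquad w\mapsto a\cdot(DT^kw-\mathbb E[DT^kw]).$$
The first has norm at most $\rho^k$ from $\ell_2$ to $L^2(\ell_2)$, and at most $M^k$ from $\ell_r$ to $L^r(\ell_r)$. The second has norm at most $\rho^k$ from $\ell_2$ to $L^2$. By the Poincaré inequality and Step 4, it has norm at most $CM^k$ from $\ell_r$ to $L^2$.

For $1/q=(1-t)/2+t/r$, the Riesz–Thorin theorem bounds the corresponding norms on $\ell_q$ by $C(\rho^{1-t}M^t)^k$. Take $r=4$ and $t>0$ small enough that $\rho^{1-t}M^t<1$. Summing over $k$ proves (6). $\square$

Write $\kappa_3$ for the joint third cumulant.

**Lemma 3.** *In the setting of Lemma 2,*
$$|\kappa_3(u\cdot x,a\cdot x,F)|\le C\|w\|_q\|a\|_2$$
*whenever $F=a'\cdot x$ with $\|a'\|_2=1$. For pairwise models, the same bound holds for $F=(x_j-m_j)(x_l-m_l)$, where $j,l$ are any two coordinates.*

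*Proof.* Write $a\cdot(x-m)=Y_0+Y_1$ and $F-\mathbb EF=F_0+F_1$, where $Y_0,F_0$ are the conditional means given $z$. By (5), the cumulant equals
$$\operatorname{Cov}(F_0,a\cdot D\xi)+\mathbb E[XY_0F_1]+\mathbb E[XY_1F_1].$$
The first term is bounded by (6) and Lemma 1(a).

If $F=a'\cdot x$, the second term is $\operatorname{Cov}(Y_0,a'\cdot D\xi)$, which is bounded in the same way. The third is $\mathbb E\nabla^3\Psi[\xi,a,a']$, which is bounded by (8) and (6).

If $F$ is quadratic, it depends on a set $I$ of at most two nodes. By conditional independence, the nodes outside $I$ contribute nothing through $X$ to the last two terms. Their sum is therefore $\mathbb E[X_I(Y_0+Y_1)F_1]$, where $X_I$ is the part of $X$ on $I$. By (6), $\|X_I\|_{L^2}\le C\|w\|_q$. Hölder's inequality and Lemma 1(a) finish the proof. $\square$

**From $w$ to $\Sigma u$.** Assume A3, and let $S=(\Sigma^{-1}+J)^{-1}$, so that $Sw=\Sigma u$. We have $cI\preceq S\preceq I/(1-\rho)$. By A1 and symmetry, $D$ has norm at most $L$ on every $\ell_q$. So (6) and (7) show that $S$ has norm at most $C$ on $\ell_{q_0}$.

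The matrix $I-(1-\rho)S$ thus has norm at most $1-c$ on $\ell_2$, and at most $C$ on $\ell_{q_0}$. By Riesz–Thorin, its norm is at most $1-c/2$ on $\ell_q$ for some $q\in(2,q_0]$. For this $q$,
$$\|w\|_q\le C\|\Sigma u\|_q.\tag{9}$$

For the last claim of the theorem, fix any $q>2$ and take $r=q$ in Step 4. Since $M\to0$ as $\rho\to0$, the series converges without interpolation, and $\|S-\mathbb ED\|_{q\to q}\le2LM$. In a pairwise model, $\mathbb ED$ is block diagonal and at least $(1-\rho)bI$. Its inverse is thus bounded on $\ell_q$, and (9) again follows for small $\rho$.

**Integration along a path.** Let $\theta_t$ run linearly from $\theta$ to $\theta'$. Put $\dot J=J'-J$ and $s=\operatorname{dist}(\theta,\theta')$. Every $\theta_t$ satisfies A2. Up to a constant, the score of the path is
$$Q_t=a_t\cdot x+\tfrac12(x-m_t)^\top\dot J(x-m_t),\qquad a_t=h'-h+\dot Jm_t.$$
Lemma 1(a) gives $\|\dot m_t\|_2\le C(\|a_t\|_2+\|\dot J\|_1)$. Since $\|\dot J\|_{\rm op}\le1$, we also have $\|a_t\|_2\le\|a_0\|_2+\|m_t-m_0\|_2$. By Grönwall's inequality,
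$$\|m_t-m_0\|_2+\|a_t\|_2\le Cs.\tag{10}$$

Now hold $w=(I+J\Sigma)u$ fixed along the path, and put $u_t=(I+J_t\Sigma_t)^{-1}w$ and $v_t=\Sigma_tu_t$. The inverse is bounded in operator norm, because
$$(I+J\Sigma)^{-1}=I-J^{1/2}(I+J^{1/2}\Sigma J^{1/2})^{-1}J^{1/2}\Sigma.$$
Differentiating gives
$$(I+J_t\Sigma_t)\dot u_t=-\dot Jv_t-J_t\dot\Sigma_tu_t,\qquad\dot v_t=\dot\Sigma_tu_t+\Sigma_t\dot u_t.$$
We have $a\cdot\dot\Sigma_tu_t=\kappa_3(u_t\cdot x,a\cdot x,Q_t)$. So Lemma 3 and (10) give $\|\dot\Sigma_tu_t\|_2\le Cs\|w\|_q$. By (6) and (7), $\|\dot Jv_t\|_2\le\|\dot J\|_1\|v_t\|_\infty\le Cs\|w\|_q$. Hence
$$\|u_1-u_0\|_2+\|v_1-v_0\|_2\le Cs\|w\|_q.$$
Finally, $(\Sigma'-\Sigma)u=\Sigma'(u_0-u_1)+v_1-v_0$. Together with (9), this proves (3). $\square$

## B Proof of Theorem 2

By A3 and Lemma 1(a), $\|u\|_2$ and $\|v\|_2$ are bounded. Let $\Lambda(a)=\log\mathbb Ee^{a\cdot(x-m)}$. For any $u'$, with $v'=\Sigma u'$, Theorem 1 gives
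$$u'\cdot\nabla\Lambda(a)=\int_0^1a\cdot\nabla^2\Lambda(ta)u'\,dt=a\cdot v'+O(\|a\|_2^2\|v'\|_q).$$
Suppose that $\vartheta$ and $u'$ have bounded norm and $\vartheta\cdot v'=0$. Integrating from $t\vartheta$ to $t\vartheta+tu'$ gives
$$\Lambda(t\vartheta+tu')=\Lambda(t\vartheta)+\tfrac12t^2\,u'\cdot v'+O(|t|^3\|v'\|_q).\tag{11}$$

**(a)** Take $\vartheta=0$ and $u'=u$. By (2), the moment generating function of $W$ converges to $e^{t^2/2}$.

**(b)** Suppose that $W\Rightarrow\mathcal N(0,1)$, but $\|v\|_\infty$ stays bounded away from zero along a subsequence. Since $W$ is uniformly subgaussian, $\Lambda(tu)\to t^2/2$ for each $t$.

In each model, select coordinates greedily. Put $W_0=0$, and let $W_k=\vartheta_k\cdot(x-m)$ be the $L^2$ projection of $W$ on the first $k$ selected centered coordinates. The next coordinate maximizes $|\operatorname{Cov}(W-W_k,x_j)|$. Then
$$\|\Sigma(u-\vartheta_k)\|_\infty^2\le C(\operatorname{Var}W_{k+1}-\operatorname{Var}W_k).$$
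Pass to a further subsequence along which $\operatorname{Var}W_k\to\sigma_k$ for every $k$. The $\sigma_k$ increase to a limit $\sigma_\infty\ge\sigma_1>0$.

Let $k\le l$ and $t>0$. Boundedness of the coordinates gives $|W_k|\le C\sqrt k$, where $C$ now also depends on that bound. So by Lemma 1(a) and A3,
$$\Lambda(t\vartheta_l)\le Ct\sqrt k+Ct^2(\operatorname{Var}W_l-\operatorname{Var}W_k).$$
Apply (11) with $\vartheta=\vartheta_l$ and $u'=u-\vartheta_l$. Take the limit along the subsequence and divide by $t^2$:
$$\frac12\le\frac{C\sqrt k}t+C(\sigma_l-\sigma_k)+\frac{1-\sigma_l}2+Ct(\sigma_{l+1}-\sigma_l)^{1/2-1/q}.$$
Let $l\to\infty$, then $t\to\infty$, then $k\to\infty$. This gives $\sigma_\infty\le0$, a contradiction.

**(c)** By Stein's method, it suffices to bound $\mathbb E[Wg(W)-g'(W)]$ over functions with $|g'|,|g''|\le2$. Index by nodes, and put $\tilde x_i=x_i-\mathbb E[x_i\mid z]$. Given $z$, the vector $\tilde x_i$ is centered, subgaussian, and independent of $W-u_i\cdot\tilde x_i$. Taylor expansion around $W-u_i\cdot\tilde x_i$ gives
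$$\mathbb E[(\xi_i\cdot\tilde x_i)g(W)\mid z]=(u_i\cdot D_i\xi_i)\,\mathbb E[g'(W)\mid z]+O(\|\xi_i\|_2\|u_i\|_2^2).$$
Sum over $i$ and use (5). By (7), $\mathbb E[u\cdot D\xi]=1$. Therefore
$$|\mathbb E[Wg(W)-g'(W)]|\le2\operatorname{Var}(u\cdot D\xi)^{1/2}+C\|u\|_2^2\,\mathbb E\|\xi\|_\infty.$$
By (6) and (9), this is at most $C\|v\|_q$. Now apply (2). $\square$

## C Proofs of Corollary 3 and Proposition 4

**Corollary 3.** Let $v=m_1-m_0$, and let $\Sigma_t$ be the covariance at $h+t\delta$. By Lemma 1(b), $\Sigma_t\succeq c_rI$. With $u=\Sigma_0^{-1}v$, Theorem 1 gives $\|\Sigma_tu-v\|_2\le C\|\delta\|_2\|v\|_q$. Hence any average $\bar\Sigma$ of the $\Sigma_t$ satisfies
$$\|\bar\Sigma^{-1}v-u\|_2\le C_r\|\delta\|_2\|v\|_q.$$
Both $\delta=(\int_0^1\Sigma_t\,dt)^{-1}v$ and $\delta_{\rm LDA}$ have this form. With (2), this proves the first claim.

It also follows that $\phi(t)=A(h+t\delta,J)$ satisfies $\phi''(t)=\delta\cdot v+O_r(\|v\|_q)$. Thus
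$$\phi(1)-\phi(0)-\delta\cdot\tfrac{m_0+m_1}2=\int_0^1(\tfrac12-t)\phi''(t)\,dt=O_r(\|v\|_q).$$
The true log-odds $f^*=\delta\cdot x-\phi(1)+\phi(0)$ therefore satisfies $\mathbb E|f_{\rm LDA}-f^*|\le C_r\|v\|_q$ under either class. The excess error is $\mathbb E[|\tanh(f^*/2)|\,\mathbf 1\{\text{the two rules disagree}\}]$, which is at most $\frac12\mathbb E|f_{\rm LDA}-f^*|$. $\square$

**Proposition 4.** Let $Y=x_3+\dots+x_{s+2}$, and take $P_0\propto e^{-Y/2}$ and $P_1\propto e^{Y/2}$. Put
$$Q_0\propto P_0\,e^{-x_1x_2\mathbf 1\{Y>0\}},\qquad Q_1\propto P_1\,e^{x_1x_2\mathbf 1\{Y\le0\}}.$$
The claims about densities are immediate. By Hoeffding's inequality, $P_0(Y>0)$ and $P_1(Y\le0)$ are at most $\exp(-\frac s2\tanh^2\frac12)\le e^{-s/10}$. Both normalizing constants are at least one, so $\mathrm{TV}(P_k,Q_k)\le2e^{-s/10}$. The two experiments are thus within total variation $4ne^{-s/10}\le1/3$. $\square$

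## D Proof of Theorem 5

We may assume that $\lambda$ is below a small constant, since the error is always at most $2s$. Fix a node $i$, and let $\mathcal L_k(\vartheta)=\mathbb E_ke^{-\langle\vartheta,\zeta\rangle}$. Note that $\|\vartheta_k^*\|_F\le\sqrt d$ and $\|\delta_i^*\|_1\le s$.

**Step 1: conditional models.** In class $k$, the law of $y$ given $x_i$ is a pairwise model satisfying A1 and A2. Its field is $(h_k)_{-i}+\vartheta_k^*x_i$. Let $\Sigma_k(\omega)$ be the covariance of this model when the field is $(h_k)_{-i}+\vartheta_k^*m_{k,i}+\omega$.

Fix a unit vector $a$. Conditional variances are bounded and $x_i$ is subgaussian. So Lemma 1(c) provides some $\omega$ of bounded norm with $a^\top\Sigma_k(\omega)a\ge c$. Lemma 1(b) then gives
$$\Sigma_k(\omega)\succeq c_rI\quad\text{whenever }\|\omega\|_2\le r.\tag{12}$$
Let $\mathcal E$ be the event that $x_i$ and $x_i'$ are both within $r_0$ of their mean. Since $\mathbb E\tau\tau^\top\succeq(b/2)I$, we can choose $r_0$ so that
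$$\mathbb E[\tau\tau^\top\mathbf 1_{\mathcal E}]\succeq(b/4)I.\tag{13}$$
Given $(x_i,x_i')$, the vector $y-y'$ is subgaussian, with mean of norm at most $C\|\tau\|_2$. So for every matrix $H$,
$$\mathbb E[e^{|\langle H,\zeta\rangle|}\mid x_i,x_i']\le2e^{C\|H\|_F+C\|H\|_F^2}.\tag{14}$$
By (12) and (13), we also have $\mathbb E\langle H,\zeta\rangle^2\ge c\|H\|_F^2$.

Swapping $x_i$ and $x_i'$ sends $\zeta$ to $-\zeta$, and multiplies the joint density by $e^{-2\langle\vartheta_k^*,\zeta\rangle}$ when $\|\tau\|_2\le r_0$. Therefore
$$\mathcal L_k(\vartheta)=\mathbb E_k\frac{\cosh\langle\vartheta_k^*-\vartheta,\zeta\rangle}{\cosh\langle\vartheta_k^*,\zeta\rangle}.$$
This is minimized at $\vartheta_k^*$. By Cauchy–Schwarz and (14), it is globally strongly convex:
$$\nabla^2\mathcal L_k[H,H]\ge\frac{(\mathbb E\langle H,\zeta\rangle^2)^2}{\mathbb E[\langle H,\zeta\rangle^2\cosh\langle\vartheta_k^*,\zeta\rangle]}\ge c\|H\|_F^2.\tag{15}$$

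**Step 2: transfer between classes.**

**Lemma 4.** *Suppose $\|\vartheta\|_F\le r$ and $\|\nabla\mathcal L_0(\vartheta)\|_\infty\le r\lambda$. Then $\nabla\mathcal L_1(\vartheta+\delta_i^*)=E_1+E_2$, where $\|E_1\|_\infty\le C_r\lambda$ and $\|E_2\|_F\le C_rs\lambda^\gamma$.*

*Proof.* Constants may depend on $r$. The residual $U=\vartheta_0^*-\vartheta=\vartheta_1^*-(\vartheta+\delta_i^*)$ is the same in both classes.

Condition on $(x_i,x_i')$ with $\|\tau\|_2\le r_0$, and reweight class $k$ by $e^{-\langle\vartheta_k^*-U,\zeta\rangle}$. Then $y$ and $y'$ are independent, and follow the models of Step 1 at $\omega_1$ and $\omega_{-1}$, where
$$\omega_t=\vartheta_k^*\left(\tfrac{x_i+x_i'}2-m_{k,i}\right)+tU\tau.$$
The difference of their means is $\int_{-1}^1\Sigma_k(\omega_t)U\tau\,dt$. Consequently
$$\nabla\mathcal L_k(\vartheta_k^*-U)=-\mathcal M_kU,\qquad\mathcal M_kH=\int\Sigma_k(\omega_t)H\tau\tau^\top d\pi_k.$$
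Here $\pi_k$ is a measure on $(x_i,x_i',t)$. Relative to the law of $(x_i,x_i')$ times Lebesgue measure on $[-1,1]$, its density is
$$\mathbf 1\{\|\tau\|_2\le r_0\}\,\mathbb E_k[e^{-\langle\vartheta_k^*-U,\zeta\rangle}\mid x_i,x_i'].$$
By (14) and Jensen's inequality, this density lies in $[c,C]$ where it is nonzero. By (12) and (13), the self-adjoint operator $\mathcal M_k$ and the matrix $N_k=\int\tau\tau^\top d\pi_k$ have spectra in $[c,C]$.

Take the class 0 model at $\omega=0$ as a reference, with mean $m_*$ and covariance $\Sigma_*$. It satisfies A3 by (12). Put $G=\mathcal M_0U$ and $U'=\Sigma_*^{-1}GN_0^{-1}$. We have $\|G\|_\infty\le C\lambda$ and $\|G\|_F\le C$. By (2), the columns of $\Sigma_*U'$ have $\ell_q$ norm at most $C\lambda^\gamma$. Theorem 1 gives
$$\|(\Sigma_k(\omega)-\Sigma_*)U'\|_F\le C\lambda^\gamma\,\mathsf d_k(\omega),$$
where $\mathsf d_k(\omega)$ is the distance from the reference to the class $k$ model at $\omega$.

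For class 0, $\mathsf d_0(\omega)=\|\omega\|_2$. For class 1, put $\dot J=J_1-J_0$. The vector in the definition of the distance is
$$(h_1-h_0+\dot Jm_0)_{-i}+\vartheta_1^*(m_{1,i}-m_{0,i})+\dot J_{-i,-i}(m_*-m_{0,-i})+\omega.$$
The first term has norm at most $s$, and the second at most $Cs$ by (10). The third has norm at most $C$ by Lemma 1(a), since $m_{0,-i}$ is the average of the conditional means of $y$. So $\mathsf d_1(\omega)\le Cs+\|\omega\|_2$. As $\int\|\omega_t\|_2\,d\pi_k\le C$, we obtain
$$\|\mathcal M_0U'-G\|_F\le C\lambda^\gamma,\qquad\|\mathcal M_1U'-GN_0^{-1}N_1\|_F\le Cs\lambda^\gamma.$$
The first bound implies $\|U-U'\|_F\le C\lambda^\gamma$. The second then proves the lemma, with $E_1=-GN_0^{-1}N_1$. $\square$

**Step 3: sampling and truncation errors.** Let $\bar{\mathcal L}_k=\mathbb E\widehat{\mathcal L}_k$. The function $\ell'$ is bounded by $\lambda^{-1/2}$ and is $\lambda^{-1/2}$-Lipschitz. By (14), the entries of $\zeta$ are subgaussian.

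Fix a coordinate $j$ of the gradient, and let $\beta=C\log(p/\eta)\le n$. We use symmetrization and the contraction principle for convex increasing functions [27, Theorem 4.12]. They bound the $L^\beta$ norm of the largest deviation of this coordinate over $\|\vartheta\|_1\le3/\lambda$ by
$$\frac C{n\sqrt\lambda}\left(\Big\|\sum_t\sigma_t\zeta_{t,j}\Big\|_{L^\beta}+\frac1\lambda\Big\|\max_l\Big|\sum_t\sigma_t\zeta_{t,j}\zeta_{t,l}\Big|\Big\|_{L^\beta}\right)\le C\lambda^{-3/2}\sqrt{\beta/n}.$$
Here the $\sigma_t$ are random signs, and the last step is Bernstein's inequality. By Markov's inequality and a union bound, with probability at least $1-\eta$, for all nodes and both classes,
$$\sup_{\|\vartheta\|_1\le3/\lambda}\|\nabla\widehat{\mathcal L}_k(\vartheta)-\nabla\bar{\mathcal L}_k(\vartheta)\|_\infty\le\lambda.\tag{16}$$
We work on this event. Both losses equal one at zero, so they differ by at most $3$ on this ball.

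Truncation matters only when $e^{-\langle\vartheta,\zeta\rangle}>\lambda^{-1/2}$. The indicator of this event is at most $\lambda e^{2|\langle\vartheta,\zeta\rangle|}$. So by (14),
$$|\mathcal L_k-\bar{\mathcal L}_k|+\|\nabla\mathcal L_k-\nabla\bar{\mathcal L}_k\|_\infty\le C_r\lambda\quad\text{on }\{\|\vartheta\|_F\le r\}.\tag{17}$$
Fix any constant $C_1\ge1$. By (15) and (17), $\bar{\mathcal L}_k>C_1$ on a sphere of large constant radius, once $\lambda$ is small. Since $\bar{\mathcal L}_k$ is convex and equals one at zero, the sublevel set $\{\bar{\mathcal L}_k\le C_1\}$ lies inside that sphere.

**Step 4: the two stages.** From the first stage we use only that its objective is at most $2$ and that $\|\nabla\widehat{\mathcal L}_0(\widehat\vartheta)\|_\infty\le2\lambda$. The first fact gives $\|\widehat\vartheta\|_1\le2/\lambda$ and $\bar{\mathcal L}_0(\widehat\vartheta)\le5$. By Step 3, $\|\widehat\vartheta\|_F\le C$ and $\|\nabla\mathcal L_0(\widehat\vartheta)\|_\infty\le C\lambda$. So Lemma 4 applies to $\widehat\vartheta$.

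Put $\vartheta_1=\widehat\vartheta+\delta_i^*$ and $e=\widehat\delta_i-\delta_i^*$, so that $\|e\|_1\le2s$. From the second stage we use only feasibility and $\widehat{\mathcal L}_1(\vartheta_1+e)\le\widehat{\mathcal L}_1(\vartheta_1)+\lambda$.

Since $s\le1/\lambda$, both points lie in the ball of (16). Since $\|\vartheta_1\|_F\le C$, we get $\bar{\mathcal L}_1(\vartheta_1+e)\le C$, and hence $\|\vartheta_1+e\|_F\le C$. Thus (16) and (17) hold along the segment between the two points. With (15) and Lemma 4,
$$\lambda\ge\mathcal L_1(\vartheta_1+e)-\mathcal L_1(\vartheta_1)-C\lambda\|e\|_1\ge c\|e\|_F^2-Cs\lambda-Cs\lambda^\gamma\|e\|_F.$$
Therefore $\|e\|_F\le C(\sqrt{s\lambda}+s\lambda^\gamma)$. The choice $\lambda=(c\epsilon/s)^{\max\{2,1/\gamma\}}$ gives the stated sample size. $\square$
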